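# PAC-Bayes Training with a Layerwise Prior Selects the Layers at Two Thirds of the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Ghosh, Liu and Wang train neural networks by minimizing a PAC-Bayes objective over a diagonal Gaussian posterior and one prior variance per layer. They observe that the middle layers end up with the most noise. We ask which layers this objective chooses to train, and answer for wide ReLU networks with a mirrored initialization. We first compute the infinite-width limit of the objective, for any sample and depth. We then show that, for large samples with smooth log-odds, its global minimizers set the variance of entire layers to exactly zero, which leaves those layers at their initial weights. In a deep network, at most two adjacent layers survive. They lie at two thirds of the depth, whatever the target, the input density and the hyperparameters. The gain from layerwise training is also universal: the excess value of the objective tends to three quarters of its value under a scalar prior.

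## 1 Introduction

PAC-Bayes training minimizes the empirical loss of a random network plus a multiple of its Kullback-Leibler (KL) divergence from a prior (Dziugaite & Roy, 2017). Zhang et al. (2024) train the prior as well. It is centered at the initialization, and its variance is either one scalar or one number per layer. They report that the layerwise version usually performs slightly better. They also report, in their Appendix C.4, that the learned noise is smaller in the first and last few layers than in the middle.

A layerwise prior can do more than tune a noise level. If the prior variance of a layer is zero, that layer cannot move. Training the prior therefore decides where in the network learning takes place. To our knowledge, the outcome of this decision has not been studied.

We determine it by taking the width, the sample size and the depth to infinity, in that order. Our contributions are:

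1. **The objective at infinite width.** We give its exact limit, uniformly over the prior variances, at every depth and with no assumption that training is lazy (Theorem 4.2).
2. **Exact freezing.** We give an explicit score for each layer. For large finite samples, layers whose score is not maximal receive zero variance (Theorem 4.5).
3. **A two-thirds law.** At large depth $L$, all layers are frozen except at most two adjacent ones at position $(2/3+o(1))L$. The excess objective is $3/4+o(1)$ times that of the scalar prior (Theorem 4.7).

## 2 Preliminaries

The sample is $\mathcal S=\{(x_i,y_i)\}_{i=1}^m$, with $x_i$ on the unit sphere $\mathbb S^{d-1}$ and $y_i=\pm1$. We use the unclipped cross-entropy
$$\ell(f,y)=\log(1+e^{-yf})=\psi(f)-yf/2,\qquad \psi(f)=\log(2\cosh(f/2)),$$
and write $\ell(f;\mathcal S)$ for its sample average. Let $\psi_v(f)=\mathbb E\,\psi(f+\sqrt v Z)$ with $Z\sim\mathcal N(0,1)$.

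**Network.** A ReLU network with $L$ layers and hidden width $n$ computes
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/n}\,\max(z_l,0),\qquad F_W(x)=z_L\in\mathbb R .$$
The initial weights $W^0$ are independent standard Gaussians, which is Kaiming initialization in rescaled coordinates. We use the standard mirrored model (Chizat et al., 2019):
$$f_\theta=(F_W-F_{W'})/\sqrt2,\qquad \theta=(W,W'),\qquad \mu_0=(W^0,W^0).$$
Its output is zero at initialization. Layer $l$ consists of $W_l$ and $W_l'$.

**Prior and posterior.** The prior $\mathcal P_\lambda$ is Gaussian with mean $\mu_0$ and variance $\lambda_l\in[0,A]$ in layer $l$. It is *scalar* if all $\lambda_l$ are constrained to be equal. Put $|\lambda|=\sum_l\lambda_l$. We write a draw from the posterior $\mathcal Q=\mathcal N(\mu,\operatorname{diag}\sigma)$ as
$$\theta=\mu_0+\sqrt\lambda\,(a+s\odot\xi),\qquad \mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)=\tfrac12\sum_j\left(a_j^2+s_j^2-1-\log s_j^2\right). \tag{1}$$
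Here $\xi$ is standard Gaussian, $s_j>0$, and $\sqrt\lambda$ acts layer by layer. If $\lambda_l=0$, the layer equals its initialization, and minimizing (1) sets its KL cost to zero.

**Objective.** Stage 1 of the algorithm of Zhang et al. minimizes
$$L_{PAC}=\mathbb E_{\theta\sim\mathcal Q}\,\ell(f_\theta;\mathcal S)+\frac{\log(1/\delta)+\mathrm{KL}(\mathcal Q\|\mathcal P_\lambda)}{\gamma m}+\gamma K(|\lambda|) \tag{2}$$
over $\mathcal Q$, $\lambda$ and $\gamma\in[\gamma_1,\gamma_2]\subset(0,\infty)$. They approximate the moment term $K$ by a function of either the largest or the mean prior variance, and report the same performance for both. We take the second form. We allow any fixed continuous $K\ge0$ that satisfies $K(0)=0$ and is $C^1$ near zero. The case $K\equiv0$ is tempered variational inference with a learned prior.

We study (2) only as a training objective and do not use that it bounds the risk. (The proof of their Theorem 4.9 bounds the prior average of an $m$-th power by the $m$-th power of the average, which Jensen's inequality does not allow.)

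**Definition 2.1 (Frozen layer).** Fix the sample. Layer $l$ is *frozen* if, for every choice of global minimizers of (2),
$$\hat\lambda_l\to0,\qquad \|\hat\mu_l-\mu_{0,l}\|_2\to0,\qquad \|\hat\sigma_l\|_\infty\to0$$
in probability over $W^0$ as $n\to\infty$.

The norm $\|\cdot\|_2$ is unnormalized and runs over all weights of the layer. In these coordinates, a displacement of order one can change the output by order one.

For a kernel $G$, we write $\|g\|_G$ for its RKHS norm. For a signed measure $\alpha$, we write $G[\alpha]=\iint G\,d\alpha\,d\alpha$. The relation $G\preceq G'$ means that $G'-G$ is positive semidefinite.

## 3 Related Work

The closest results on wide networks are those of Clerico et al. (2023) and Coker et al. (2022). The first proves a Gaussian limit for PAC-Bayes training with one hidden layer, at initialization and in a lazy regime. The second shows that, with a fixed zero-mean prior and odd activations, the optimal mean-field posterior ignores the data at infinite width. We treat global minimizers at any depth, with a trained prior centered at the initialization.

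It is classical that learned prior variances induce sparsity (Tipping, 2001; Wipf & Nagarajan, 2007). Learning a conic combination of kernels is a group lasso (Micchelli & Pontil, 2005), and Bach (2008) studies its support recovery. Tsuzuku et al. (2020) optimize layerwise variances in a second-order approximation of a PAC-Bayes bound. Chatterji et al. (2020) relate the importance of individual layers to generalization. These works do not determine which layers are selected.

Our proofs use the neural tangent kernel (Jacot et al., 2018), Yang's (2020) master theorem, a sign-flip argument in the style of Allen-Zhu et al. (2019), and the eigenvalue asymptotics of Bietti & Bach (2021). The link between deep kernels and branching processes is due to Liang & Tran-Bach (2022). The decay $3\pi/l$ of angles in a deep ReLU network is known (Hayou et al., 2019).

## 4 Main Results

### 4.1 Motivation

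We start with a heuristic. A small variance $\lambda_l$ raises the loss in proportion to $\lambda_l$. Moving layer $l$ by $\Delta_l$ costs $\|\Delta_l\|^2/(2\gamma m\lambda_l)$. Optimizing $\lambda_l$ leaves a penalty proportional to $\|\Delta_l\|$, so layers compete as groups do in a group lasso. Under Kaiming scaling, noise has the same price in every layer. The winner should therefore be the layer that fits the target with the least movement.

### 4.2 The objective at infinite width

The correlation map of ReLU is
$$\kappa(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad \kappa'(\cos\vartheta)=1-\frac\vartheta\pi,\qquad \kappa''(\cos\vartheta)=\frac1{\pi\sin\vartheta}.$$
Its Taylor coefficients at zero are positive in degree one and in all even degrees, and vanish otherwise. Since $\kappa(1)=\kappa'(1)=1$, it is the generating function of an offspring law with mean one.

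**Definition 4.1 (Branching process of the network).** Start with $N_L=1$ individual. Let $N_{L-1},\dots,N_1$ be the successive generation sizes of a Galton-Watson process with offspring generating function $\kappa$. Let $M$ be the number of sibling pairs in the last generation, which has size $N_1$. Put
$$q=\prod_l(1+\lambda_l),\qquad w=\prod_l(1+\lambda_l)^{1-N_l},\qquad \rho=\langle x,x'\rangle,\qquad \chi=\sum_kx_k^2x_k'^2,$$
and define
$$v(\lambda)=q-\mathbb Ew,\qquad G_\lambda(x,x')=\mathbb E\left[w\,\langle\lambda,N\rangle\,\rho^{N_1}\right]+\lambda_1^2\,\chi\,\mathbb E\left[wM\rho^{N_1-2}\right]. \tag{3}$$

**Theorem 4.2 (Infinite-width limit).** Fix $L\ge2$ and any sample, and let
$$\mathcal J(\lambda,\gamma)=\min_g\left\{\frac1m\sum_{i}\Big[\psi_{v(\lambda)}(g(x_i))-\frac{y_ig(x_i)}2\Big]+\frac{\log(1/\delta)+\frac12\|g\|^2_{G_\lambda}}{\gamma m}\right\}+\gamma K(|\lambda|). \tag{4}$$
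Then $\sup_{\lambda,\gamma}|\min_{\mathcal Q}L_{PAC}-\mathcal J(\lambda,\gamma)|\to0$ in probability as $n\to\infty$. If every minimizer of $\mathcal J$ has $\lambda_l=0$, then layer $l$ is frozen.

The proof is in Appendix A.2.

**Remark 4.3 (Posterior variances).** The first term of $G_\lambda$ comes from training the posterior means. The second comes from the posterior variances of the first layer. In all other layers, giving each weight its own variance gains nothing in the limit.

### 4.3 Layer selection

**Assumption 4.4 (Data).** We have $d\ge3$, and the examples are i.i.d. The inputs have a bounded density with full support on $\mathbb S^{d-1}$. The labels satisfy $\Pr(y=1\mid x)=1/(1+e^{-f^*(x)})$ for a nonconstant $f^*\in C^\infty(\mathbb S^{d-1})$.

The tangent kernel of layer $l$ is
$$\Theta_l(\rho)=\mathbb E[N_l\,\rho^{N_1}].$$
Let $\tau_{l,j}$ be its eigenvalue on spherical harmonics of degree $j$, under the uniform probability measure. Let $r_j$ be the squared $L^2$ norm of the degree-$j$ component of $f^*$. For a probability vector $p$ on the layers, put
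$$\Theta_p=\sum_lp_l\Theta_l,\qquad \tau_j(p)=\sum_lp_l\tau_{l,j},\qquad V(p)=\|f^*\|_{\Theta_p}^2=\sum_{j\ge0}\frac{r_j}{\tau_j(p)} .$$
Let $p^*$ minimize $V$, with value $V_{\min}$. The *score* of layer $l$ is
$$e_l=-\partial_lV(p^*)=\sum_{j\ge0}\frac{r_j\,\tau_{l,j}}{\tau_j(p^*)^2}. \tag{5}$$
By strict convexity of $1/\tau$, the scores do not depend on the choice of $p^*$. Optimality gives $e_l\le V_{\min}$, with equality on the support of $p^*$.

The *excess objective* is $\mathcal E=\min\mathcal J-\ell(f^*;\mathcal S)$. It is taken over either layerwise or scalar priors.

**Theorem 4.5 (Exact freezing).** Let $L\ge3$ and let Assumption 4.4 hold. Put $c_*=\mathbb E\psi''(f^*(x))$ and $C_*=c_*/\gamma_2+2K'(0)$. As $m\to\infty$:

1. In probability, $\sqrt m\,\mathcal E^{\rm layer}\to\sqrt{C_*V_{\min}}$ and $\sqrt m\,\mathcal E^{\rm scalar}\to\sqrt{C_*V(1/L,\dots,1/L)}$.
2. Suppose $e_L<V_{\min}$. With probability tending to one, every layerwise minimizer of $\mathcal J$ has $\lambda_l=0$ for all $l$ with $e_l<V_{\min}$. All these layers are then frozen.

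The proof is in Appendix A.3.

**Remark 4.6 (Zero rather than small).** The proof shows that $\sqrt m\,|\hat\lambda|$ converges to a positive constant. Part 2 says that, at finite $m$, the losing layers receive none of this variance.

### 4.4 The two-thirds law

**Theorem 4.7.** Let Assumption 4.4 hold. There are $L_0$ and integers $l_L$, depending only on $f^*$, such that
$$l_L/L\to2/3$$
and the following holds for every $L\ge L_0$. With probability tending to one as $m\to\infty$, all layers other than $l_L$ and $l_L+1$ are frozen. Moreover, with the inner limit in probability,
$$\lim_{L\to\infty}\ \lim_{m\to\infty}\ \frac{\mathcal E^{\rm layer}}{\mathcal E^{\rm scalar}}=\frac34 .$$

The proof is in Appendix A.4.

**Remark 4.8 (Origin of the constants).** For every frequency $j\ge1$, the rescaled eigenvalue $L\tau_{l,j}$ approaches a positive multiple of the same profile
$$\omega(u)=u^2(1-u),\qquad u=l/L .$$
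This is why the target does not matter. The profile has maximum $4/27$ at $u=2/3$. A scalar prior obtains only its average, $1/12$. The square root of the ratio of average to maximum is $3/4$.

## 5 Examples at Finite Depth

**The last layer.** Let $L\ge3$ and let $f^*$ have zero mean on the sphere. On the event $N_1=k\ge1$ we have $N_2\ge1=N_L$, and the inequality is strict with positive probability. Hence $\tau_{2,j}>\tau_{L,j}$ for all $j\ge1$, and $e_L<e_2\le V_{\min}$. So Theorem 4.5 applies, and the output layer is frozen for large samples.

**Linear log-odds.** For linear $f^*$, the scores are proportional to $\tau_{l,1}$. As $d\to\infty$, Taylor expansion gives $d\,\tau_{l,1}\to\Theta_l'(0)$, which is proportional to $\mathbb E[N_l\mid N_1=1]$. This equals one in the first and last layers and is larger in between. Both ends are therefore frozen in high dimension, at every depth $L\ge3$. For $L=9$, formula (14) below gives:

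| $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\mathbb E[N_l\mid N_1=1]$ | 1 | 1.51 | 1.85 | 2.07 | **2.16** | 2.11 | 1.91 | 1.55 | 1 |

Only the fifth layer is trained.

## 6 Conclusion and Discussion

In wide ReLU networks, training a layerwise prior performs layer selection, and at large depth the position of the selected layers does not depend on the task. This agrees qualitatively with the observations of Zhang et al., although their networks are finite and convolutional.

Our results concern global minimizers and iterated limits. We give no rates, and the required sample size may grow quickly with $L$ and $d$. The mirrored initialization is used in an essential way, because without it the network must also cancel a rough random function. The results do not cover a moment term that depends on $\max_l\lambda_l$, which would encourage equal variances.

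## Appendix A: Proofs

### A.1 Properties of the kernels

In A.1–A.3, the constants $c,C>0$ may depend on the depth. Define
$$\rho_1=\frac{\rho}{1+\lambda_1},\qquad \rho_{l}=\frac{\kappa(\rho_{l-1})}{1+\lambda_l},\qquad q_l=\prod_{k\le l}(1+\lambda_k).$$
Conditioning on one generation at a time gives $\mathbb E[w\rho^{N_1}]=q\rho_L$. Differentiating this generating function, and using $\mathbb E[Mz^{N_1-2}\mid N_2]=\frac12N_2\kappa''(z)\kappa(z)^{N_2-1}$, gives
$$\mathbb E[wN_l\rho^{N_1}]=q_l\rho_l\prod_{k=l}^{L-1}\kappa'(\rho_k),\qquad \mathbb E[wM\rho^{N_1-2}]=\frac{\kappa''(\rho_1)}{2(1+\lambda_1)}\prod_{k=2}^{L-1}\kappa'(\rho_k). \tag{6}$$
The second term of (3) is read as zero when $\lambda_1=0$. Let $G^0_\lambda$ denote the first term. Put $|N|=\sum_lN_l$ and
$$\Theta=\sum_l\Theta_l,\qquad D_m=\mathbb E\left[|N|\min(1,|N|/\sqrt m)\,\rho^{N_1}\right].$$

**Lemma A.1.** For $\lambda\ne0$, write $p=\lambda/|\lambda|$ and $\bar G_\lambda=G_\lambda/|\lambda|$.

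- **(a)** The functions $v$ and $G_\lambda(x,x')$ are $C^1$ in $\lambda$. Also $\partial_lv(0)=1$ and $v\ge c|\lambda|$.
- **(b)** $\bar G_\lambda\preceq C\Theta$, and $\bar G_\lambda-\Theta_p\to0$ uniformly as $\lambda\to0$.
- **(c)** $\partial_lG_\lambda\preceq\Theta_l+R_\lambda$, where $0\preceq R_\lambda\preceq C\Theta$ and $R_\lambda\to0$ uniformly as $\lambda\to0$.
- **(d)** $\Theta_p\preceq G^0_\lambda/|\lambda|+\max(1,\sqrt m|\lambda|)D_m$. Here $0\preceq D_m\preceq\Theta$, $D_m\to0$ uniformly, and $|D_m|\le Cm^{-1/2}(1-|\rho|)^{-1/2}$.
- **(e)** If $L\ge3$, then $\tau_{l,j}\asymp(1+j)^{-d}$ for $l<L$, and $\tau_{L,j}\asymp(1+j)^{-d-2}$.

*Proof.* We have $\mathbb EN_l=1$, $M\le\binom{N_1}2$, and $0\preceq\chi\rho^{k-2}\preceq\rho^k$ for $k\ge2$. The binomial theorem gives
$$w\le q,\qquad w\langle\lambda,N\rangle\le q,\qquad w\lambda_1^2M\le q,\qquad w\lambda_1M\le qN_1 .$$
Also $\partial_lw=w(1-N_l)/(1+\lambda_l)\le w$. Dominated convergence now gives the $C^1$ property, $\partial_lv(0)=1$, and (b). It gives (c) with
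$$R_\lambda=(q-1)\Theta+G_\lambda+2\mathbb E[w\lambda_1M\rho^{N_1}].$$
The event that all $N_l=1$ has probability $2^{1-L}$, so $v\ge2^{1-L}(q-1)\ge c|\lambda|$.

For (d), use $1-w\le\min(1,\langle\lambda,N\rangle)$ and dominated convergence. For the pointwise bound, differentiate the generating function twice at $\lambda=0$ with argument $|\rho|$. This gives
$$\mathbb E[|N|^2|\rho|^{N_1}]\le C\big(1+\max_k\kappa''(\rho_k)\big)\le C(1-|\rho|)^{-1/2},$$
since $1-\kappa(z)\ge(1-z)/2$ on $[0,1]$.

For (e), recall that the eigenvalue of $\rho^k$ in degree $j$ is positive if $k-j\in\{0,2,4,\dots\}$ and is zero otherwise. For $L\ge3$, the variable $N_1$ takes every value with positive probability. Hence all $\tau_{l,j}>0$.

We use two results of Bietti & Bach (2021). First, the iterates $\kappa\circ\kappa,\ \kappa\circ\kappa\circ\kappa,\dots$ have eigenvalues of order $j^{-d-2}$. This covers $l=L$. Second, suppose a kernel is smooth on $(-1,1)$ and analytic in $\sqrt t$ at $\rho=\pm(1-t)$, with coefficients $c_\pm$ of $\sqrt t$. Then its eigenvalues are $(c_++(-1)^jc_-+o(1))C_dj^{-d}$ with $C_d\ne0$.

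By (6), the second result applies to $\Theta_l$ with $c_+=-\sqrt2(L-l)/\pi$. We have $c_-=0$ for $l\ge2$, and $|c_-|\le\sqrt2/\pi$ for $l=1$. Thus $|c_-|<|c_+|$ whenever $l<L$. ∎

### A.2 Proof of Theorem 4.2

Write $\eta_l=\partial F/\partial z_l$ and $\beta_l=\partial F/\partial h_l$, so that
$$\eta_L=1,\qquad \beta_{l-1}=W_l^\top\eta_l,\qquad \eta_l=\sqrt{2/n}\,\mathbf 1\{z_l>0\}\odot\beta_l,\qquad \nabla_{W_l}F=\eta_lh_{l-1}^\top .$$

We use Yang's (2020) master theorem for backpropagation programs in the following form. Take finitely many inputs and finitely many networks $W^0+\sqrt\lambda\,\xi$, with fixed $\lambda$ and independent noises. In a hidden layer $l$, consider a polynomially bounded function of one neuron's coordinates of all the $z_l$ and $\beta_l$. For $l=1$, it may also depend on the neuron's rows of the noise matrices.

The average of this function over neurons converges in probability to its expectation under a centered Gaussian law. In that law the backward variables are independent of the forward ones, and
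$$\mathbb Ez_lz_l'=\varsigma\lim\langle h_{l-1},h'_{l-1}\rangle,\qquad \mathbb E\beta_{l-1}\beta'_{l-1}=\varsigma\lim\langle\eta_l,\eta_l'\rangle .$$
Here $\varsigma=1+\lambda_l$ within one network and $\varsigma=1$ between two networks. In particular, the preactivations of two different networks have variance $q_l$ and correlation $\rho_l$.

**Step 1: gradients are stable.** Fix $\lambda$, $x$ and $\epsilon\in(0,1)$, and let $W=W^0+\sqrt\lambda\,\xi$. We claim that, with probability tending to one, every $\tilde W$ satisfies
$$\max_l\|\tilde W_l-W_l\|_{\rm op}\le\epsilon\sqrt n\quad\Longrightarrow\quad\|\nabla F_{\tilde W}(x)-\nabla F_W(x)\|\le C\epsilon^{1/8}. \tag{7}$$

All operator norms are at most $C\sqrt n$, so $\|\tilde z_l-z_l\|\le C\epsilon\sqrt n$ and $\|\tilde h_l-h_l\|\le C\epsilon$. A neuron can change sign only if $|z_{l,j}|\le\sqrt\epsilon$ or $|\tilde z_{l,j}-z_{l,j}|\ge\sqrt\epsilon$. There are at most $C\sqrt\epsilon\,n$ such neurons.

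By Cauchy-Schwarz and convergence of fourth moments, the sum of $\beta_{l,j}^2/n$ over these neurons is at most $C\epsilon^{1/4}$. Downward induction on $l$ gives $\|\tilde\eta_l-\eta_l\|\le C\epsilon^{1/8}$, which proves (7).

**Step 2: linearization for fixed $\lambda$.** Let $(a,s)$ be any measurable function of $W^0$ with $\mathrm{KL}\le B$. Since this choice is arbitrary, the conclusions about posterior losses below hold uniformly over such posteriors. Set
$$b_j=\operatorname{sgn}(s_j-1)\,(s_j^2-1-\log s_j^2)^{1/2}.$$
Then $\mathrm{KL}=\frac12(\|a\|^2+\|b\|^2)$, $|s_j-1|\le|b_j|$, and $|s_j-1-b_j/\sqrt2|\le Cb_j^2$.

Let $\theta_\lambda=\mu_0+\sqrt\lambda\,\xi$, $\Delta=a+(s-1)\odot\xi$ and $\Gamma(x)=\nabla_\xi f_{\theta_\lambda}(x)$. All moments of $\|\Delta\|$ are bounded. Since $\theta=\theta_\lambda+\sqrt\lambda\,\Delta$, integrating (7) along the segment gives
$$f_\theta(x)=f_{\theta_\lambda}(x)+\langle\Gamma(x),\Delta\rangle+o_P(1).$$

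For $l\ge2$, the vector $h_{l-1}$ is independent of $\xi_l$. The conditional second moment of $\|((s-1)\odot\xi)_lh_{l-1}\|$ is therefore at most $2B\|h_{l-1}\|_\infty^2$. This tends to zero by convergence of fourth moments, so the variances of these layers contribute $o_P(1)$.

For the same reason, $\|(\xi\odot\Gamma)_1\|_\infty\to0$ in the first layer. We may therefore replace $s-1$ by $b/\sqrt2$ there. With the subscript $1$ denoting the first-layer block,
$$\langle\Gamma,\Delta\rangle=\langle Y,\mathbf c\rangle+o_P(1),\qquad Y=\big(\Gamma,\ (\xi\odot\Gamma)_1/\sqrt2\big),\qquad \mathbf c=(a,b_1).$$

**Step 3: the linear term concentrates.** Let $Y'$ be built from the same $W^0$ and an independent noise. In the first layer, Gaussian integration by parts gives
$$2\,\mathbb E\big[\xi_k\xi_k'\mathbf 1\{z>0\}\mathbf 1\{z'>0\}\big]=\lambda_1x_kx_k'\,\frac{\kappa''(\rho_1)}{1+\lambda_1}.$$
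In every hidden layer, $2\Pr(z_l>0,z_l'>0)=\kappa'(\rho_l)$. The master theorem and (6) now give
$$\langle Y(x),Y'(x')\rangle\to G_\lambda(x,x').$$

The master theorem also bounds $\|Y\|$ by a constant with probability tending to one. Replace $Y$ by zero when that bound fails, and put $\Phi(x)=\mathbb E[Y(x)\mid W^0]$. By bounded convergence, $\langle\Phi(x),\Phi(x')\rangle\to G_\lambda(x,x')$. The Hoeffding decomposition gives
$$\|\operatorname{Cov}(Y\mid W^0)\|_{\rm HS}^2\le\operatorname{Var}(\langle Y,Y'\rangle\mid W^0)\to0 .$$
Hence $f_\theta(x)-f_{\theta_\lambda}(x)-\langle\Phi(x),\mathbf c\rangle\to0$ in probability. The convergence also holds in $L^1$, because products of operator norms bound this quantity in $L^2$.

**Step 4: the prior output.** Two draws of $f_{\theta_\lambda}(x)$ that share $W^0$ involve four outputs $F$. Given the hidden layers, these are jointly Gaussian. Their variances tend to $q$ and their covariances tend to $\mathbb Ew$. The two draws therefore converge to independent $\mathcal N(0,v)$ variables.

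It follows that the law of $f_{\theta_\lambda}(x)$ given $W^0$ converges in probability to $\mathcal N(0,v)$. Second moments are bounded, so this holds in Wasserstein-1 distance. The loss is Lipschitz, and we obtain
$$\mathbb E_{\mathcal Q}\,\ell(f_\theta(x),y)=\psi_v(g(x))-yg(x)/2+o_P(1),\qquad g=\langle\Phi,\mathbf c\rangle, \tag{8}$$
uniformly over $\mathrm{KL}\le B$.

**Step 5: uniformity in $\lambda$.** Take a finite grid such that each $\lambda$ has a grid point $\bar\lambda$ with $\|\sqrt\lambda-\sqrt{\bar\lambda}\|\le\epsilon$.

Given the hidden layers, $f_{\theta_\lambda}(x)-f_{\theta_{\lambda'}}(x)$ is centered Gaussian. The forward estimates of Step 1 bound its $L^k$ norm by $C_k\|\sqrt\lambda-\sqrt{\lambda'}\|$ for every $k$. Kolmogorov's criterion gives
$$\mathbb E\sup_\lambda|f_{\theta_\lambda}(x)-f_{\theta_{\bar\lambda}}(x)|\le C\sqrt\epsilon,$$
uniformly in $n$.

Now apply (7) at the grid points, with $(a,s)$ held fixed. Replacing $\lambda$ by $\bar\lambda$ changes $f_\theta(x)-f_{\theta_\lambda}(x)$ by at most $C\epsilon^{1/8}+o(1)$ in $L^1$, even when $\lambda$ depends on $W^0$. The expression (1) for the KL divergence does not change.

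**Conclusion.** Comparison with $\mathcal Q=\mathcal P_\lambda$ shows that, with probability tending to one, the optimal posteriors for all $(\lambda,\gamma)$ have $\mathrm{KL}\le B$, for a constant $B$ depending on $m$.

At a grid point, minimizing the sample average of (8) plus the KL term gives (4) with the Gram matrix of $\Phi$ in place of that of $G_\lambda$. This value is continuous in $v$ and in the Gram matrix, as one sees by parametrizing $g$ through the square root of that matrix. Letting $n\to\infty$ and then $\epsilon\to0$ proves uniform convergence.

Minimizers therefore approach $\arg\min\mathcal J$. The last claim follows from $\|\hat\mu_l-\mu_{0,l}\|^2\le2B\hat\lambda_l$ and $\|\hat\sigma_l\|_\infty\le C\hat\lambda_l$. ∎

### A.3 Proof of Theorem 4.5

Let $\mathcal H^*$ be the completion of the signed measures under the norm $\Theta[\cdot]^{1/2}$. We will use the following fact twice:
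$$0\preceq R_m\preceq C\Theta,\quad R_m\to0\text{ uniformly},\quad \alpha_m\text{ converges in }\mathcal H^*\quad\Longrightarrow\quad R_m[\alpha_m]\to0 . \tag{9}$$
It follows by approximating the limit of $\alpha_m$ with a fixed measure.

Let $P$ be the input law and $P_m$ the empirical input law. Define the centered random measure
$$\zeta_m=m^{-1/2}\sum_i\big(\psi'(f^*(x_i))-y_i/2\big)\delta_{x_i}.$$
After discarding events of arbitrarily small limiting probability, we may assume:

1. The inputs are distinct, and $P_m\to P$ weakly.
2. The $\zeta_m$ lie in a fixed compact subset of $\mathcal H^*$.
3. The matrix $m^{-1}[D_m(x_i,x_j)]$ has operator norm at most $Cm^{-1/2}$.

Property 2 follows from the central limit theorem in Hilbert space. For property 3, the pointwise bound in Lemma A.1(d) is integrable on the sphere because $d\ge3$. The population covariance operator of $D_m$ thus has norm $O(m^{-1/2})$. The empirical covariance operator differs from it by $O_P(m^{-1/2})$ in Hilbert-Schmidt norm.

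It suffices to prove the claims for any deterministic sequence of samples with these properties. We may pass to subsequences, and we assume that $\zeta_m$ converges.

Write $\lambda=tp/\sqrt m$, where $p$ is a probability vector, and let
$$\mathcal B(g)=\psi(g)-\psi(f^*)-\psi'(f^*)(g-f^*).$$
Subtract $\ell(f^*;\mathcal S)$ from the objective in (4) and multiply by $\sqrt m$. Up to $O(m^{-1/2})$, the result is
$$\sqrt m\,P_m[\psi_v(g)-\psi(g)]+\sqrt m\,P_m\mathcal B(g)+\zeta_m(g-f^*)+\frac{\|g\|^2_{\bar G_\lambda}}{2\gamma t}+\sqrt m\,\gamma K(t/\sqrt m). \tag{10}$$
If $t=0$, then $g=0$ and the fourth term is zero.

**Step 1: upper bound.** Fix $t>0$, $p$ and $\gamma$. Let $g$ be the projection of $f^*$ onto degrees $j\le m^{1/(4d+8)}$. Since $f^*$ is smooth, the second and third terms of (10) tend to zero.

By Lemma A.1(d,e), the eigenvalues of $G^0_\lambda/|\lambda|$ in these degrees are at least $\tau_j(p)-Cm^{-1/2}=(1-o(1))\tau_j(p)$. The upper limit of (10) is therefore at most
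$$I(t,p,\gamma)=t\Big(\frac{c_*}2+\gamma K'(0)\Big)+\frac{V(p)}{2\gamma t}.$$

**Step 2: compactness.** Now let $(t_m,p_m,\gamma_m,g_m)$ be minimizers, and put $\mathsf d_m=P_m|g_m-f^*|$. Since $f^*$ is bounded, $\mathcal B(g)$ dominates a multiple of the Huber function of $g-f^*$. Jensen's inequality gives $P_m\mathcal B(g_m)\ge c\min(\mathsf d_m^2,\mathsf d_m)$.

The measures $\phi P$ with $\phi$ continuous are dense in $\mathcal H^*$, and $\phi P_m\to\phi P$ in $\mathcal H^*$. Hence, for each $\epsilon\in(0,1)$ and all large $m$,
$$|\zeta_m(h)|\le C_\epsilon P_m|h|+\epsilon\|h\|_\Theta\qquad\text{for all }h. \tag{11}$$
Insert these estimates in (10). Step 1, Lemma A.1(b) and Young's inequality give
$$\sqrt m\,P_m[\psi_v(g_m)-\psi(g_m)]+c\sqrt m\min(\mathsf d_m^2,\mathsf d_m)+\frac{c\|g_m\|_\Theta^2}{t_m}\le C+C_\epsilon\mathsf d_m+C\epsilon^2t_m .$$
All terms on the left are nonnegative, and $t_m\le LA\sqrt m$. Divide by $\sqrt m$, then let $m\to\infty$ and $\epsilon\to0$. This gives $\mathsf d_m\to0$.

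Thus $|g_m|\le\|f^*\|_\infty+1$ on at least half of the sample. By Lemma A.1(a), the first term is then at least $ct_m$. Taking $\epsilon$ small gives
$$t_m+\|g_m\|^2_\Theta/t_m\le C.$$
The $g_m$ are therefore bounded in RKHS norm, and hence equicontinuous. Since $P$ has full support, $g_m\to f^*$ uniformly. As $f^*\ne0$, it follows that $t_m\ge c$. By (11), $\zeta_m(g_m-f^*)\to0$.

**Step 3: the limit.** Pass to a subsequence with $(t_m,p_m,\gamma_m)\to(t,p,\gamma)$. Write $\bar G_m$ for the normalized kernel at the minimizer. By the representer theorem, $g_m=\bar G_m\alpha_m$ for a measure $\alpha_m$ on the sample. Let $\alpha^*$ be the measure with smooth density that solves $\Theta_p\alpha^*=f^*$. By Lemma A.1(b),
$$0\le\bar G_m[\alpha_m-\alpha^*]=\|g_m\|^2_{\bar G_m}-2\alpha^*(g_m)+\bar G_m[\alpha^*]=\|g_m\|^2_{\bar G_m}-V(p)+o(1).$$
So the minimum of (10) equals
$$I(t,p,\gamma)+\frac{\bar G_m[\alpha_m-\alpha^*]}{2\gamma_mt_m}+\sqrt m\,P_m\mathcal B(g_m)+o(1).$$
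Comparison with Step 1 shows that $(t,p,\gamma)$ minimizes $I$, and that
$$\bar G_m[\alpha_m-\alpha^*]\to0,\qquad \sqrt m\,P_m\mathcal B(g_m)\to0. \tag{12}$$
Minimizing $I$ gives
$$\gamma=\gamma_2,\qquad V(p)=V_{\min},\qquad \frac{V_{\min}}{2\gamma t^2}=\frac{c_*}2+\gamma K'(0),$$
with value $\sqrt{C_*V_{\min}}$. For the scalar prior, the same argument applies with $p$ fixed. This proves part 1.

**Step 4: strong convergence of $\alpha_m$.** Stationarity in $g$ gives
$$\alpha_m=-\gamma_mt_m\big(\zeta_m+\sqrt m\,\varphi_mP_m\big),\qquad \varphi_m=\psi_v'(g_m)-\psi'(f^*).$$
By (12), $P_m\varphi_m^2\le C(P_m\mathcal B(g_m)+v^2)=o(m^{-1/2})$. Property 3 then yields
$$D_m[\sqrt m\,\varphi_mP_m]\le C\sqrt m\,P_m\varphi_m^2\to0 .$$
The remaining part of $\alpha_m-\alpha^*$ converges in $\mathcal H^*$, so (9) gives $D_m[\alpha_m-\alpha^*]\to0$. Lemma A.1(d) and (12) now give $\Theta_{p_m}[\alpha_m-\alpha^*]\to0$.

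Since $e_L<V_{\min}$, the limit $p$ puts no mass on layer $L$. Lemma A.1(e) then gives $\Theta\preceq C\Theta_{p_m}$ for large $m$. Hence $\alpha_m\to\alpha^*$ in $\mathcal H^*$.

**Step 5: freezing.** The Gram matrix of $G_\lambda$ at the minimizer is invertible, because the inputs are distinct and all eigenvalues of $G_\lambda^0$ are positive. Hold the values $g_m(x_i)$ fixed and differentiate the objective in (4) with respect to $\lambda_l$. The derivative is
$$\tfrac12\,\partial_lv\;P_m\psi_v''(g_m)+\gamma_mK'(|\lambda|)-\frac{\partial_lG_\lambda[\alpha_m]}{2\gamma_mt_m^2}.$$
By Lemma A.1(c) and (9), $\limsup\partial_lG_\lambda[\alpha_m]\le\Theta_l[\alpha^*]=e_l$. The lower limit of the derivative is therefore at least
$$\frac{V_{\min}-e_l}{2\gamma t^2}.$$
If $e_l<V_{\min}$, the derivative is eventually positive. At a minimizer this is possible only when $\lambda_l=0$. Theorem 4.2 completes the proof. ∎

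### A.4 Proof of Theorem 4.7

Here $\lambda=0$, and constants do not depend on $L$, $l$ or $j$. Let $\Delta$ denote the forward difference in $l$. Recall that $u=l/L$ and $\omega(u)=u^2(1-u)$. Second differences are considered only for $L/2\le l\le L-2$.

**Lemma A.2.** There are numbers $c_j>0$, for $j\ge1$, such that the following hold as $L\to\infty$.

- **(a)** For each $j\ge1$, uniformly in $l$,
$$L\tau_{l,j}-c_j\omega(u)\to0,\qquad L^3\Delta^2\tau_{l,j}-c_j\omega''(u)\to0.$$
Both $L\tau_{l,j}$ and $L^3|\Delta^2\tau_{l,j}|$ are at most $C$.
- **(b)** We have $\tau_{l,0}\le1$ and $|\Delta^2\tau_{l,0}|\le C/L^2$. Uniformly for $u\ge1/2$, $\tau_{l,0}-u^3\to0$.
- **(c)** For $u\in[1/2,3/4]$, $j\ge1$ and large $L$, we have $L\tau_{l,j}\ge cj^{-d-2}$.

*Proof.* **Angles.** Write $\rho_l=\cos\vartheta_l$, with $\vartheta_1\in(0,\pi)$. Then $\vartheta_{l+1}=T(\vartheta_l)$, where
$$T(\vartheta)=\vartheta-\frac{\vartheta^2}{3\pi}+O(\vartheta^3).$$
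The function $1/T(\vartheta)-1/\vartheta$ is continuous and positive on $(0,\pi]$, and tends to $1/(3\pi)$ at zero. Thus $\vartheta_l\asymp(l+1/\vartheta_1)^{-1}$ uniformly, and $l\vartheta_l\to3\pi$ for fixed $\vartheta_1$. In particular, $\sum_{k\ge l}\vartheta_k^2\le C\vartheta_l$.

For $l\ge2$ we have $\vartheta_l\le\pi/2$, and $\kappa'(\rho_l)=(\vartheta_{l+1}/\vartheta_l)^3e^{O(\vartheta_l^2)}$. Multiplying gives
$$\prod_{i=l}^{k-1}\kappa'(\rho_i)=(\vartheta_k/\vartheta_l)^3e^{O(\vartheta_l)}\qquad(2\le l\le k). \tag{13}$$
Let $\rho_L'=d\rho_L/d\rho=\prod_{i<L}\kappa'(\rho_i)$. The errors $O(\vartheta_i^2)$ are summable, so $L^3\rho_L'$ converges pointwise to a positive function $U(\rho)$. Moreover $L^3\rho_L'\le C\vartheta_1^{-3}$, and $U\asymp\vartheta_1^{-3}$ near $\rho=1$.

**The profile.** Differentiating (6) in $\rho$ gives
$$\Theta_l'=\rho_L'\,(1+\rho_lS_l),\qquad S_l=\sum_{k=l}^{L-1}H(\vartheta_k)\prod_{i=l}^{k-1}\kappa'(\rho_i),\qquad H(\vartheta)=\frac1{(\pi-\vartheta)\sin\vartheta}. \tag{14}$$
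For $l\ge2$, (13) gives $S_l\le C\vartheta_l^{-3}\sum_{k\ge l}\vartheta_k^2\le C\vartheta_l^{-2}$. For $l=1$, use $S_1=H(\vartheta_1)+\kappa'(\rho_1)S_2$. Since $L\vartheta_L\le C$, we obtain
$$L|\Theta_l'|\le C\sin^{-3}\vartheta_1\qquad\text{for all }l. \tag{15}$$

Now fix $\rho$. Uniformly for $\epsilon L\le l\le k$, we have $H(\vartheta_k)\sim k/(3\pi^2)$, and the product in (14) is asymptotic to $(l/k)^3$. Summing over $k$ gives
$$S_l=\frac{l^3}{3\pi^2}\Big(\frac1l-\frac1L\Big)+o(L^2)=\frac{L^2}{3\pi^2}\,\omega(u)+o(L^2).$$
The bound $S_l\le C\vartheta_l^{-2}$ and the formula for $S_1$ make this uniform over all $l$.

The recursion $S_l=H(\vartheta_l)+(1-\vartheta_l/\pi)S_{l+1}$ gives the exact identities
$$\Delta S_l=\frac{\vartheta_l}\pi S_{l+1}-H(\vartheta_l),\qquad \Delta^2S_l=\frac{\vartheta_{l+1}}\pi\Delta S_{l+1}+\frac{\Delta\vartheta_l}\pi S_{l+1}-\Delta H(\vartheta_l).$$
They imply $|\Delta S_l|\le C/\vartheta_l$ and $|\Delta^2S_l|\le C$. For fixed $\rho$ and $u\ge1/2$, they also give
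$$3\pi^2\Delta S_l=l(2-3u)+o(L),$$
$$3\pi^2\Delta^2S_l=3(2-3u)-3(1-u)-1+o(1)=\omega''(u)+o(1).$$
Since $|\Delta\rho_l|\le C\vartheta_l^3$, we have $\Delta^2(\rho_lS_l)=\Delta^2S_l+O(\vartheta_l)$. In particular, $L^3|\Delta^2\Theta_l'|\le C\vartheta_1^{-3}$.

**Eigenvalues.** Let $\nu$ be the law of one coordinate of a uniform point on the sphere. Let $\mathsf P_j$ be the Gegenbauer polynomial normalized by $\mathsf P_j(1)=1$. For $j\ge1$, the Funk-Hecke formula and integration by parts give
$$\tau_{l,j}=\int_{-1}^1\Theta_l'(\rho)\,\Psi_j(\rho)\,d\rho,\qquad \Psi_j(\rho)=\int_\rho^1\mathsf P_j\,d\nu .$$
Since $|\mathsf P_j|\le1$ and $\Psi_j(\pm1)=0$, we have $|\Psi_j|\le C\sin^{d-1}\vartheta_1$. By (15) and the bound on $\Delta^2\Theta_l'$, the rescaled integrands are dominated by $C\sin^{d-3}\vartheta_1\,d\vartheta_1$. Dominated convergence proves (a), with
$$c_j=\frac1{3\pi^2}\int U\Psi_j\,d\rho .$$

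It remains to check that $c_j>0$. The power series $L^3\rho_L'$ have nonnegative coefficients and converge on $(-1,1)$, so they converge coefficientwise to the series of $U$. The function $U$ is unbounded near $1$ and bounded near $-1$. It therefore has infinitely many positive coefficients of each parity. Finally,
$$\int k\rho^{k-1}\Psi_j\,d\rho=\int\rho^k\mathsf P_j\,d\nu$$
is nonnegative, and is positive when $k-j\in\{0,2,\dots\}$. Hence $c_j>0$.

For (b), write $\Theta_l=\rho_l\Pi_l$ with $\Pi_l=\prod_{k=l}^{L-1}\kappa'(\rho_k)\in[0,1]$. Then $\Delta\Pi_l=\vartheta_l\Pi_{l+1}/\pi$, so $|\Delta^2\Theta_l|\le C\vartheta_l^2$. By (13), $\Theta_l-u^3\to0$ pointwise in $\rho$, uniformly for $u\ge1/2$. Integrating against $\nu$ proves (b).

For (c), the Markov property gives, for $l\ge3$,
$$\Theta_l\succeq\mathbb E[N_l\mathbf 1\{N_3=1\}]\;\kappa\circ\kappa .$$
The scalar factor is $\Theta'_{l-2}(0)$ for a network of depth $L-2$. By the asymptotics above, it is at least $c/L$ in the stated range. The eigenvalues of $\kappa\circ\kappa$ are of order $j^{-d-2}$, by Lemma A.1(e) at depth three. ∎

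*Proof of Theorem 4.7.* Let $\Sigma=\sum_{j\ge1}r_j/c_j$. This is positive because $f^*$ is nonconstant. It is finite by Lemma A.2(c) and the smoothness of $f^*$. For a probability vector $p$, write $\bar\omega(p)=\sum_lp_l\,\omega(l/L)$.

Suppose $p$ puts mass bounded away from zero on $u\in[1/2,3/4]$. Then $\tau_0(p)\ge c$ and $L\tau_j(p)\ge cj^{-d-2}$. Dominated convergence gives
$$V(p)/L=\Sigma/\bar\omega(p)+o(1).$$
For uniform $p$, the limit is $12\Sigma$. For a point mass at $\lfloor2L/3\rfloor$, it is $27\Sigma/4$.

For an arbitrary sequence $p$, Lemma A.2(a) and Fatou's lemma give
$$\liminf V(p)/L\ge\Sigma/\limsup\bar\omega(p).$$
Since $\max\omega=4/27$, we conclude that $V_{\min}/L\to27\Sigma/4$. Applying the same inequality along subsequences shows that $\bar\omega(p^*)\to4/27$. By part 1 of Theorem 4.5, the limiting ratio of excess objectives is
$$\sqrt{(27/4)/12}=3/4 .$$

The function $\omega$ has a unique maximum, so the mass of $p^*$ concentrates at $u=2/3$. The lower bounds on $\tau_j(p)$ above thus apply to $p^*$. Since $\sum_jr_jj^{2d+4}<\infty$, we may pass to the limit term by term in (5). By Lemma A.2(b), the term $j=0$ contributes $O(1/L)$ to each of the following quantities. With $\Sigma'=(27/4)^2\Sigma$, we get
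$$e_l/L=\Sigma'\omega(u)+o(1)\qquad\text{uniformly in }l,$$
$$L\,\Delta^2e_l=\Sigma'(2-6u)+o(1)\qquad\text{uniformly for }L/2\le l\le L-2 .$$

The first relation places every maximizer of $e_l$ at $(2/3+o(1))L$. In particular, $e_L<V_{\min}$ for large $L$. The second shows that $e_l$ is strictly concave for $l\ge L/2$ when $L$ is large. It therefore has at most two maximizers, and they are adjacent. Let $l_L$ be the smallest maximizer. By part 2 of Theorem 4.5, every layer other than $l_L$ and $l_L+1$ is frozen with probability tending to one. ∎
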